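\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assum}{Assumption}

\newcommand{\okp}{\texttt{OKP}\xspace}
\newcommand{\okpalg}{\textup{\texttt{OKP-Alg}}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\alg}{\mathsf{ALG}}
\newcommand{\CR}{\mathtt{CR}}
\newcommand{\DF}{\mathtt{DF}}

\title{A Simpler Competitive Analysis of Data-driven Algorithms\\ for Online Knapsack}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online algorithm can be tuned safely on data only if the worst case of every parameter value is known. For online knapsack, Zeynali, Sun, Hajiesmaili, and Wierman determined how much the competitive ratio degrades when the growth rate of the optimal threshold is changed. We give a short, self-contained proof of their theorem. The idea is to cap all value densities at the largest density that the algorithm rejects. The algorithm collects everything above the cap, and its value below the cap is bounded by a concave function that needs to be checked at only two points. One argument covers every growth rate, and it gives an explicit error term for items of finite weight.
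\end{abstract}

\section{Introduction}
\label{sec:intro}

When the parameters of an online algorithm are learned from past instances, a guarantee for the best parameter is of little use. The learner may return any member of a policy class, so the whole class has to be analyzed. It helps to have an analysis that does not change as the parameter moves.

Following the program of data-driven algorithm selection~\cite{gupta}, Zeynali, Sun, Hajiesmaili, and Wierman~\cite{zeynali} measure the risk of tuning by the \emph{degradation factor}. For a policy $A(\theta)$ and a baseline $A(\theta_0)$, this is the quotient of their competitive ratios,
\[
\DF(A(\theta))=\CR(A(\theta))/\CR(A(\theta_0)).
\]
Their central result, on which their case study is built, computes this factor for the online knapsack problem (\okp)~\cite[Theorem~3.1]{zeynali}. The policies multiply the growth rate of the optimal exponential threshold~\cite{zhou,zhang} by an arbitrary $\alpha>0$. That theorem is our subject. Their results on ski rental and set cover are independent of it, and we do not treat them.

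Threshold algorithms for \okp are usually analyzed through worst-case instances~\cite{zeynali}, through the items common to the online and offline solutions~\cite{zhou,lechowicz}, or by the primal-dual method~\cite{sun20}. All three approaches compare the optimum with the threshold at the \emph{final utilization}. For the class above, this leads to several cases. The run may end on the flat part of the threshold, on its exponential part, on its top plateau, or with a full knapsack, and the ratio to be maximized changes its direction of monotonicity at $\alpha=1$.

\paragraph{Summary of contributions.}
We replace the final threshold by the \emph{largest rejected density} $p$. Every run that rejects an item then satisfies the same two inequalities,
\[
\opt\le p+E,\qquad \alg\ge F(p)-2\varepsilon p+E.
\]
Here $E$ is the total value in excess of density $p$, $\varepsilon$ bounds the item weights, and $F(p)$ is the area under the threshold up to the point where it reaches $p$. The function $F$ is the minimum of two affine functions, so it can be compared with a line at $p=L$ and $p=U$ alone, where $[L,U]$ is the range of densities. This proves the exact degradation factor with no case analysis on the final utilization or on $\alpha$. The proof relies on no outside result, not even the ratio of the baseline.

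Section~\ref{sec:okp} states the theorem. In \S\ref{app:related} we identify the ingredients taken from earlier work, and \S\ref{app:proof} contains the complete proof.

\section{The Online Knapsack Problem}
\label{sec:okp}

Items $i=1,\dots,n$ arrive one at a time at a knapsack of capacity $1$. Item $i$ has value $v_i$, weight $w_i>0$, and density $d_i=v_i/w_i$, and it must be admitted or rejected on arrival. Let $\alg$ be the total admitted value and $\opt$ the largest value of a set of items of total weight at most $1$. We make the assumptions of~\cite{zeynali}, with the first in quantitative form.

\begin{assum}\label{a:weight}
Every item has weight $w_i\le\varepsilon$.
\end{assum}
\begin{assum}\label{a:density}
Every item has density $d_i\in[L,U]$, where $0<L\le U$.
\end{assum}

Let $\CR_\varepsilon$ be the supremum of $\opt/\alg$ over nonempty instances satisfying both assumptions. The competitive ratio for small items is $\CR=\lim_{\varepsilon\to0}\CR_\varepsilon$.

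\subsection{A Competitive Policy Class for \okp}

Put $\gamma=U/L$ and $T=1/(1+\ln\gamma)$. For $\alpha>0$, the threshold of~\cite{zeynali} is the non-decreasing function
\[
\Psi_\alpha(z)=
\begin{cases}
L & z\in[0,T),\\
\min\{U,\;Le^{\alpha(z/T-1)}\} & z\in[T,1),\\
+\infty & z=1.
\end{cases}
\]
Let the utilization $z_i$ be the weight admitted among the first $i$ items. The policy $\okpalg(\alpha)$ admits item $i$ exactly when $d_i\ge\Psi_\alpha(z_{i-1})$ and $z_{i-1}+w_i\le1$. The second test is left implicit in~\cite{zeynali}, where weights are infinitesimal.

The first statement below is the theorem of~\cite{zeynali}. The second is the finite-weight form that we prove.

\begin{thm}\label{thm:main}
With $\okpalg(1)$ as the baseline,
\begin{equation}\label{eq:df}
\DF(\okpalg(\alpha))=
\begin{cases}
\dfrac{\alpha\gamma}{\alpha+\gamma-1} & \alpha\in[1,+\infty),\\[2ex]
\dfrac{\alpha\gamma}{\alpha+\gamma^\alpha-1} & \alpha\in(0,1).
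\end{cases}
\end{equation}
More precisely, let $\beta=\min\{\alpha,1\}$ and $\rho=T(\alpha+\gamma^\beta-1)/(\alpha\gamma)$. For $0<\varepsilon<\rho/2$,
\begin{equation}\label{eq:finite}
\frac1\rho\;\le\;\CR_\varepsilon(\okpalg(\alpha))\;\le\;\frac1{\rho-2\varepsilon}.
\end{equation}
\end{thm}

The proof, in \S\ref{app:proof}, has three steps. We check that $F(p)\ge\rho p$, with equality at $p=U$. We then prove the two inequalities of Section~\ref{sec:intro}, which give the upper bound. Last, an instance with $p$ close to $U$ gives the lower bound.

As in~\cite{zeynali}, the theorem tells a learner which parameters are safe.

\begin{cor}
For $\phi\in[1,\gamma)$, the degradation factor of $\okpalg(\alpha)$ is at most $\phi$ if and only if
\[
\alpha\le\frac{\phi(\gamma-1)}{\gamma-\phi}
\qquad\text{and}\qquad
\frac{\gamma^\alpha-1}{\alpha}\ge\frac{\gamma}{\phi}-1 .
\]
\end{cor}

Indeed, by \eqref{eq:df} the condition $\DF\le\phi$ reads $\min\{\gamma,\gamma^\alpha\}-1\ge\alpha(\gamma/\phi-1)$.

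\section{Concluding Remarks}

The degradation factor is determined by one number, the area $F(U)$ that the algorithm has collected when it starts to refuse every density below $U$. The two branches of \eqref{eq:df} only record whether the threshold reaches $U$ before the knapsack fills, and they need no separate arguments. Finite weights cost at most $2\varepsilon$ in the guaranteed fraction of the optimum, whatever the values of $\alpha$ and $\gamma$.

\appendix

\section{Related Work}
\label{app:related}

We discuss (i) the closest analyses of threshold algorithms, and (ii) the sources of the tools in our proof.

\subsection{Analyses of Threshold Algorithms}

The original proof~\cite[\S D]{zeynali} groups instances by final utilization and describes a worst instance for each group. After treating the baseline and the flat segment, it evaluates the ratio in three further cases, two for $\alpha\ge1$ and one for $\alpha<1$. Arbitrary instances are addressed by a primal-dual argument for a more general problem~\cite[\S G]{zeynali}.

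The shortest earlier route we know is that of Zhou, Chakrabarty, and Lukose~\cite{zhou} for $\alpha=1$, which Lechowicz et al.~\cite{lechowicz} adapt to other thresholds. It bounds rejected densities by the final threshold, and then eliminates the value and weight of the common items from the ratio $\opt/\alg$. The primal-dual analysis of Sun et al.~\cite{sun20} takes the final threshold as its dual variable, with a modified dual for the flat segment. For online conversion, Sun et al.~\cite[Theorem~3.4]{sun21} give a general sufficient condition with three cases, for prices below, within, and above the range of the threshold.

\subsection{Prices, Excess Values, and Hard Instances}

The inequality $\opt\le p+E$ is the classical price bound for knapsack~\cite{dantzig}, an instance of weak duality. Splitting a value into a price and an excess is familiar from prophet inequalities~\cite{samuelcahn}, and it underlies the analyses above. Indexing instances by a price is standard in one-way trading~\cite{elyaniv,sun21}, where the price is the largest one offered. The analysis of booking limits by fare class~\cite{ball} is a close discrete relative. Our hard instance is the two-batch construction of~\cite{zeynali}, written once for all $\alpha$.

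What we add to the proof of Theorem~\ref{thm:main} is the choice of the largest rejected density as the price, and the concavity argument that this choice permits.

\section{Proof and Remarks on Theorem~\ref{thm:main}}
\label{app:proof}

\subsection{Proof of Theorem~\ref{thm:main}}

It suffices to prove \eqref{eq:finite}. Letting $\varepsilon\to0$ then gives $\CR(\okpalg(\alpha))=1/\rho$. This equals $1/T$ at $\alpha=1$, so the degradation factor is $T/\rho$, which is \eqref{eq:df}. Write $\Psi=\Psi_\alpha$.

\paragraph{Step 1: The area under the threshold.}
For $p\in[L,U]$, let
\[
t(p)=\min\Big\{1,\;T+\frac T\alpha\ln\frac pL\Big\}.
\]
Then $\Psi\le p$ on $[0,t(p))$, and $\Psi(t(p))\ge p$. Since $e^{1/T-1}=\gamma$,
\[
F(p):=\int_0^{t(p)}\Psi(s)\,ds
=TL+\frac T\alpha\big(\min\{p,L\gamma^\alpha\}-L\big).
\]
In particular, $F(U)=\rho U$. Bernoulli's inequality gives $\gamma^\beta-1\le\beta(\gamma-1)\le\alpha(\gamma-1)$, so $\rho\le T$, and hence $F(L)=TL\ge\rho L$. As $F$ is concave,
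\begin{equation}\label{eq:line}
F(p)\ge\rho p\qquad\text{for all }p\in[L,U].
\end{equation}

\paragraph{Step 2: The upper bound.}
If nothing is rejected, then $\alg=\opt$. Otherwise, let $p$ be the largest density of a rejected item, and let $E=\sum_i\max\{d_i-p,0\}\,w_i$. Capping all densities at $p$ removes a total value of $E$, all of it from admitted items. After capping, no feasible set is worth more than $p$. Therefore
\begin{equation}\label{eq:cap}
\opt\le p+E,\qquad
\alg=E+\sum_{i\text{ admitted}}\min\{d_i,p\}\,w_i .
\end{equation}

A rejected item of density $p$ met a threshold above $p$ or did not fit, so the utilization reached at least $t(p)-\varepsilon$. Thus each $s\in[\varepsilon,t(p)-\varepsilon)$ lies in the interval $[z_{i-1},z_i)$ of exactly one admitted item $i$. (This range of $s$ is nonempty, as $2\varepsilon<\rho\le T\le t(p)$.) Since $w_i\le\varepsilon$, that item has $d_i\ge\Psi(z_{i-1})\ge\Psi(s-\varepsilon)$. Also $p\ge\Psi(s-\varepsilon)$. Integrating over $s$ and using \eqref{eq:line},
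\[
\sum_{i\text{ admitted}}\min\{d_i,p\}\,w_i
\;\ge\;\int_0^{t(p)-2\varepsilon}\Psi(u)\,du
\;\ge\;F(p)-2\varepsilon p
\;\ge\;(\rho-2\varepsilon)\,p .
\]
Because $0<\rho-2\varepsilon\le1$, it follows from \eqref{eq:cap} that $\alg\ge(\rho-2\varepsilon)(p+E)\ge(\rho-2\varepsilon)\,\opt$.

\paragraph{Step 3: The lower bound.}
We may assume $L<U$, since otherwise $\rho=1$ and there is nothing to prove. Fix an integer $N\ge1/\varepsilon$ and a density $q\in[L,U)$. Offer $N$ items of weight $t(U)/N$, each with density equal to the current threshold. All are admitted. As $\Psi$ is non-decreasing, their total value is at most $F(U)=\rho U$. Then offer $N$ items of weight $1/N$ and density $q$. All are rejected, because $\Psi(t(U))\ge U>q$. These items alone show that $\opt\ge q$. Hence $\CR_\varepsilon\ge q/(\rho U)$, and letting $q\to U$ gives $\CR_\varepsilon\ge1/\rho$. \qed

\subsection{Remarks on the Choice of Price}

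The final threshold is an unsuitable price at both ends of a run. At a small utilization $z$ it is too high: the ratio $\Psi(z)/\int_0^z\Psi=1/z$ is unbounded, although nothing has been lost. At a nearly full knapsack with $\alpha<1$ it is too low: it stays below $L\gamma^\alpha$, while items of density $U$ are refused for lack of room. The largest rejected density has neither defect, since it is by definition the lowest cap above which the algorithm collects everything. The end of the capacity then enters only through the minimum in the formula for $F$, and a minimum preserves concavity.

\end{document}
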